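\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Accelerated three-operator splitting with an arbitrary closed term:\\ a deterministic speed limit and its removal by randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
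\maketitle

\begin{abstract}
We consider the sum of two smooth convex functions and an arbitrary proper closed function, and ask whether a splitting method can keep its descent guarantee on this class while being accelerated on convex instances. For deterministic methods that see the nonsmooth term only through its proximal mapping, the answer is no. Whatever their memory or adaptivity, they cannot beat the rate $1/k$. With one uniform random number per iteration, the answer is yes. We give a method with one proximal step per term, and with no function values, restarts or tests. For every closed third term, its cluster points are almost surely critical and its expected squared stationarity residuals are summable. With the same parameters, it has rate $O(1/k^2)$ whenever that term is convex, or only star-convex at a solution. As an application, a randomized hard thresholding method for rank- or sparsity-constrained problems needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations instead of $O(\kappa\log(1/\varepsilon))$, where $\kappa$ is a restricted condition number.
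\end{abstract}

\section{Introduction}\label{s:intro}

Splitting methods minimize a sum by treating its terms one at a time. The schemes of Douglas--Rachford \cite{LM}, Davis--Yin \cite{DY} and Ryu \cite{Ryu} were designed for convex problems, for which accelerated splitting methods are also available \cite{BT,SCR}. For nonconvex problems, convergence is usually derived from the decrease of a merit function or envelope \cite{LP,TP,BZ,AA}.

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)\coloneqq f_1(x)+f_2(x)+f_3(x)
\end{equation}
in the setting of Alcantara and Atenas \cite{AA}, except that the infimum need not be attained.

\begin{assumption}[Blanket assumption]\label{a:blanket}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For $i=1,2$, $f_i:\R^d\to\R$ is convex and $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$.
\item $f_3:\R^d\to\R\cup\{+\infty\}$ is lower semicontinuous (lsc), and a point $x^0\in\dom f_3$ is given.
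\item $\varphi$ is bounded below.
\end{enumerate}
We write $f=f_1+f_2$, $L=L_1+L_2$ and $\Delta=\varphi(x^0)-\inf\varphi$.
\end{assumption}

Alcantara and Atenas prove that a relaxed form of Ryu's method converges subsequentially on this class. In their experiments the certified method is slow, and they attribute this to a conservative stepsize bound. This raises a question that goes beyond any one bound. \emph{How fast can a splitting method be if it must remain a descent method for every closed $f_3$?}

\medskip\noindent\textbf{A speed limit.}
Consider any deterministic method that learns about $f_3$ through $N$ proximal steps with stepsizes below $1/L$, the range in which Assumption~\ref{a:blanket} guarantees that such steps exist. Suppose that it never returns a point worse than $x^0$. We show that on \emph{every} convex instance its output is within distance
\[
\frac{2N}{L}\,\dist(0,\partial\varphi(x^0))
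\]
of $x^0$, and that the constant $2$ is sharp (Theorem~\ref{t:limit}). This rules out any convex rate better than $1/N$. No change of coefficients, inertia, memory or adaptive rule can avoid this bound.

\medskip\noindent\textbf{A method that exceeds the limit.}
The obstruction is that $f_3$ may rise between the points that the method visits. It disappears when the argument of the $f_3$-step is drawn at random from a segment. Fix parameters
\begin{equation}\label{parameters}
0<\gamma\le\frac1{10L},\qquad \frac1{24}\ge\theta_0\ge\theta_1\ge\dots>0,\qquad 0\le\delta<1.
\end{equation}
Let $s_0,s_1,\dots$ be independent and uniform on $[0,1]$, and put
\[
\omega_k=\frac12\Bigl(1-\frac{(1-\theta_k)^2}{(1-s_k\theta_k)^2}\Bigr).
\]
Starting from $z^0=x^0$ and $p_i^{-1}=\nabla f_i(x^0)$, iterate for $k\ge0$:
\begin{equation}\label{method}
\left\{\begin{array}{rcll}
m^k&=&\theta_k(z^k-x^k)\\[2pt]
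x_i^k&=&\prox_{\gamma f_i}(x^k+m^k+\gamma p_i^{k-1})&(i=1,2)\\[2pt]
p_i^k&=&p_i^{k-1}+(x^k+m^k-x_i^k)/\gamma&(i=1,2)\\[2pt]
y^k&=&x^k+s_km^k\\[2pt]
x^{k+1}&\in&\prox_{\gamma f_3}(y^k-\gamma p_1^k-\gamma p_2^k)\\[2pt]
\hat z^k&=&z^k+\frac{\omega_k}{4\theta_k^2}(x^{k+1}-y^k)\\[2pt]
z^{k+1}&=&(1-\delta)\hat z^k+\delta x^{k+1}.
\end{array}\right.
\end{equation}
In the \emph{forward variant}, the second and third lines are replaced by $x_i^k=x^k+m^k$ and $p_i^k=\nabla f_i(x_i^k)$. Our main results are the following.
\begin{itemize}
\item For every closed $f_3$, both variants satisfy $\E\varphi(x^k)\le\varphi(x^0)$ and $\sum_{k\ge1}\E\dist^2(0,\partial\varphi(x^k))\le18\Delta/\gamma$. Almost surely, all cluster points are critical (Theorem~\ref{t:subseq}).
\item If $f_3$ satisfies a convexity inequality toward one reference point, both variants attain the rate $O(1/k^2)$, or an accelerated linear rate (Theorem~\ref{t:rates}).
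\item For rank and sparsity constraints, the forward variant needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations from any feasible starting point, under restricted convexity and smoothness (Theorem~\ref{t:rank}).
\end{itemize}
The orders in the first two items match the lower bounds for gradient methods on smooth nonconvex \cite{CDHS} and smooth convex \cite{Nes} problems.

\medskip\noindent\textbf{Earlier work.}
Deterministic inertial methods for nonconvex problems typically keep the momentum away from $1$ \cite{BCL,WCP}, or require a convex nonsmooth term and a boundedness hypothesis \cite{GL}, or use vanishing stepsizes and momentum \cite{AS}. Li and Lin \cite{LL} combine the rate $O(1/k^2)$ with convergence for a nonconvex nonsmooth term by comparing objective values. Theorem~\ref{t:limit} shows that a deterministic descent method needs some extra information of this kind. Its proof modifies a function between query points, as in \cite{CGT,PB}. The non-acceleration results \cite{GTD,PT} are different in nature, since they concern heavy-ball-type methods on strongly convex functions.

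Sampling a gradient at a random point of a segment, in order to estimate a difference of values, is an idea from \cite{ZLJSJ,CMO,ZC}. The closest predecessor of \eqref{method} is the continuized Nesterov method \cite{Even}, which has been applied to smooth nonconvex functions, in particular quasar-convex ones \cite{WW,HADHR}. Those analyses treat a single smooth objective. The new step here is to sample inside the proximal step of an extended-valued function, while linearizing the convex terms at the far end of the segment. To our knowledge, \eqref{method} is the first method without function values or tests that combines the two guarantees above for an arbitrary closed term.

Section~\ref{s:prelim} collects notation and elementary facts, and Section~\ref{s:limit} proves the speed limit. Section~\ref{s:envelope} introduces the envelope behind \eqref{method}, from which Section~\ref{s:convergence} derives convergence and rates. Section~\ref{s:rank} treats rank constraints, and Section~\ref{s:conclusion} lists open questions.

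\section{Preliminaries and notation}\label{s:prelim}

The space $\R^d$ carries an inner product $\inner\cdot\cdot$ with norm $\norm\cdot$. For $h:\R^d\to\R\cup\{+\infty\}$ and $\gamma>0$, we set
\[
\prox_{\gamma h}(v)=\argmin_{w}\Bigl\{h(w)+\frac1{2\gamma}\norm{w-v}^2\Bigr\}.
\]
We call $h$ \emph{$\rho$-weakly convex} if $h+\frac\rho2\norm\cdot^2$ is convex, and \emph{coercive} if $h(x)\to+\infty$ as $\norm x\to\infty$. The limiting subdifferential is denoted by $\partial$, and $x$ is \emph{critical} if $0\in\partial\varphi(x)$. By Fermat's rule and the sum rule \cite[Theorem 10.1, Exercise 8.8(c)]{RW},
\begin{equation}\label{fermat}
x\in\prox_{\gamma f_3}(v)\quad\Longrightarrow\quad\nabla f(x)+(v-x)/\gamma\in\partial\varphi(x).
\end{equation}

\begin{lemma}\label{l:smooth}
Let $\norm\cdot_\star$ be a norm. Let $B:\R^d\to[0,\infty)$ be differentiable and satisfy $B(y+e)\le B(y)+\inner{\nabla B(y)}e+\frac L2\norm e_\star^2$ for all $y,e$. Then
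\[
|\inner{\nabla B(y)}e|\le\sqrt{2LB(y)}\,\norm e_\star,\qquad B(y+e)\le\tfrac32B(y)+\tfrac32L\norm e_\star^2 .
\]
For the Euclidean norm, the first bound gives $\norm{\nabla B(y)}^2\le2LB(y)$.
\end{lemma}

\begin{proof}
The quadratic $t\mapsto B(y)+t\inner{\nabla B(y)}e+\frac L2t^2\norm e_\star^2$ is nonnegative, which gives the first bound. The second follows from $\sqrt{2LB(y)}\,\norm e_\star\le\frac12B(y)+L\norm e_\star^2$.
\end{proof}

\begin{lemma}\label{l:affine}
Let $s$ be uniform on $[0,1]$, let $Y$ be an affine $\R^d$-valued function of $s$, and let $X$ be square integrable. Then
\[
\E\norm X^2\le6\,\E\bigl[(1-s)\norm X^2\bigr]+63\,\E\norm{X-Y}^2 .
\]
\end{lemma}

\begin{proof}
Write $Y=u+(s-\frac12)v$, so that $\E\norm Y^2=\norm u^2+\norm v^2/12$. Then
\[
\E\bigl[(1-s)\norm Y^2\bigr]=\tfrac12\E\norm Y^2-\tfrac16\inner uv\ge\bigl(\tfrac12-\tfrac{\sqrt3}6\bigr)\E\norm Y^2\ge\tfrac15\E\norm Y^2 .
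\]
Two applications of Minkowski's inequality give
\[
(\E\norm X^2)^{1/2}\le\sqrt5\,\bigl(\E[(1-s)\norm X^2]\bigr)^{1/2}+(1+\sqrt5)(\E\norm{X-Y}^2)^{1/2}.
\]
Square this, using $(a+b)^2\le\frac65a^2+6b^2$.
\end{proof}

We also use Ville's inequality: a nonnegative supermartingale $(V_k)$ satisfies $\mathbb P(\sup_kV_k\ge t)\le\E V_0/t$ for all $t>0$.

\begin{remark}[Well-definedness and integrability]\label{r:defined}
We have $f_3\ge\inf\varphi-f$, and $f$ is at most $\frac L2\norm\cdot^2$ plus an affine function. For $\gamma L<1$, the mapping $\prox_{\gamma f_3}$ therefore has nonempty values and sends bounded sets to bounded sets. We allow any selection in \eqref{method} for which $x^{k+1}$ is a measurable function of $s_0,\dots,s_k$. By induction, for each fixed $k$ the iterates and $\varphi(x^k)$ are bounded random variables, so all expectations below exist. We write $\E_k$ for the expectation given $s_0,\dots,s_{k-1}$. Note that $x^k$, $z^k$, $m^k$, $x_i^k$ and $p_i^k$ do not depend on $s_k$.
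\end{remark}

\section{A speed limit for deterministic splitting methods}\label{s:limit}

\begin{definition}\label{d:method}
A \emph{deterministic method with $N\ge1$ calls} is given $x^0$ and a complete description of $f_1$ and $f_2$. For $k=1,\dots,N$, it chooses $\gamma_k>0$ and $v^k\in\R^d$ as arbitrary functions of these data and of the earlier answers, and it receives a point $x^k\in\prox_{\gamma_kf_3}(v^k)$. It then returns a point $x^{\rm out}$, which is a function of the data and the answers.

For $\rho>0$ and $C\ge1$, the method is \emph{$(\rho,C)$-stable} if it always chooses $\gamma_k<1/\rho$, and
\[
\varphi(x^{\rm out})-\min\varphi\le C\,\bigl(\varphi(x^0)-\min\varphi\bigr)
\]
on every instance of Assumption~\ref{a:blanket} in which $f_3$ is $\rho$-weakly convex and $\varphi$ is coercive.
\end{definition}

Envelope proofs yield stability with $C=1$. For example, start the method of \cite{AA} at $(x^0+\gamma\nabla f_1(x^0),\gamma\nabla f_2(x^0))$, with parameters as in \cite[Theorem 2]{AA}. By \cite[Proposition 3, Theorem 1]{AA}, the objective value at every output of its $f_3$-step is at most $\varphi(x^0)$. Hence that method is $(L,1)$-stable for every $N$.

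The next lemma builds a function that is invisible to finitely many proximal steps.

\begin{lemma}[Hidden staircase]\label{l:stair}
Let $\rho>0$, and let $0=t_0<t_1<\cdots$ either tend to infinity or end at $t_n$, $n\ge1$. Define $\sigma(0)=0$ and
\[
\sigma(t)=\sigma(t_{j-1})+\tfrac\rho2\bigl[(t_j-t_{j-1})^2-(t_j-t)^2\bigr]\qquad(t_{j-1}\le t\le t_j).
\]
In the finite case, set $\sigma(t)=\sigma(t_n)+\frac\rho{2n}(t^2-t_n^2)$ for $t\ge t_n$. Let $h(x)=\sigma(\norm{x-x^0})$.
\begin{enumerate}[label=(\roman*)]
\item The function $h$ is continuous and $\rho$-weakly convex.
\item $\sigma(t)\ge\rho t^2/(2j)$ on $[t_{j-1},t_j]$. In the finite case, $\sigma(t)\ge\rho t^2/(2n)$ for all $t\ge0$.
\item Let $f_3$ be proper, lsc and convex, let $\gamma\rho<1$, and let $x=\prox_{\gamma f_3}(v)$. If $\norm{x-x^0}$ is one of the $t_j$, then $\prox_{\gamma(f_3+h)}(v)=\{x\}$.
\end{enumerate}
\end{lemma}

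\begin{proof}
The continuous function $\chi(t)=\sigma(t)+\frac\rho2t^2$ has derivative $\rho t_j$ on $(t_{j-1},t_j)$. In the finite case it has derivative $\rho(1+1/n)t$ for $t>t_n$. So $\chi$ is convex and nondecreasing, and $\chi(\norm{\cdot-x^0})$ is convex. This proves (i).

For $t\in[t_{j-1},t_j]$ we have
\[
\sigma(t)\ge\frac\rho2\Bigl[\sum_{l=1}^{j-1}(t_l-t_{l-1})^2+(t-t_{j-1})^2\Bigr].
\]
The $j$ numbers being squared add up to $t$, so the Cauchy--Schwarz inequality gives the first claim of (ii). The second claim follows from the first and the definition of $\sigma$ beyond $t_n$.

For each $j\ge0$, the number $\rho t_j$ is a subgradient of $\chi$ at $t_j$ on $[0,\infty)$. Equivalently, $\sigma(t)\ge\sigma(t_j)-\frac\rho2(t-t_j)^2$ for all $t\ge0$. For $x$ as in (iii) and every $w$, this gives $h(w)\ge h(x)-\frac\rho2\norm{w-x}^2$. Convexity of $f_3$ gives
\[
f_3(w)+\tfrac1{2\gamma}\norm{w-v}^2\ge f_3(x)+\tfrac1{2\gamma}\norm{x-v}^2+\tfrac1{2\gamma}\norm{w-x}^2 .
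\]
Adding the two inequalities proves (iii).
\end{proof}

\begin{theorem}[Speed limit]\label{t:limit}
Run a $(\rho,C)$-stable deterministic method with $N$ calls on any instance of Assumption~\ref{a:blanket} with convex $f_3$. Then, for every $u\in\partial\varphi(x^0)$,
\[
\norm{x^{\rm out}-x^0}\le(1+\sqrt C)\,\frac N\rho\,\norm u .
\]
\end{theorem}

\begin{proof}
Let $t_1<\dots<t_n$ be the distinct positive numbers among $\norm{x^k-x^0}$, $1\le k\le N$. If there are none, take $n=1$ and $t_1=1$. Let $h$ be given by Lemma~\ref{l:stair}. Replace $f_3$ by the $\rho$-weakly convex function $f_3+h$, and put $\tilde\varphi=\varphi+h$. By Lemma~\ref{l:stair}(iii) and induction on $k$, the method makes the same calls, receives the same answers and returns the same point.

Let $\tau=N/\rho$. Since $n\le N$ and $\varphi$ is convex, Lemma~\ref{l:stair}(ii) gives
\begin{equation}\label{parabola}
\tilde\varphi(x)-\tilde\varphi(x^0)\ge\inner u{x-x^0}+\frac{\norm{x-x^0}^2}{2\tau}=\frac{\norm{x-x^0+\tau u}^2}{2\tau}-\frac\tau2\norm u^2
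\end{equation}
for all $x$. Hence $\tilde\varphi$ is coercive and $\tilde\varphi(x^0)-\min\tilde\varphi\le\frac\tau2\norm u^2$. Stability then yields
\[
\tilde\varphi(x^{\rm out})-\tilde\varphi(x^0)\le(C-1)\frac\tau2\norm u^2 .
\]
Taking $x=x^{\rm out}$ in \eqref{parabola}, we obtain $\norm{x^{\rm out}-x^0+\tau u}\le\sqrt C\,\tau\norm u$. The triangle inequality completes the proof.
\end{proof}

\begin{corollary}[No deterministic acceleration]\label{c:limit}
Consider an $(L,C)$-stable deterministic method with $N$ calls. Let $\bar x\ne x^0$ and $D=\norm{x^0-\bar x}$.
\begin{enumerate}[label=(\roman*)]
\item There is a convex instance with minimizer $\bar x$ and $\Delta\le LD^2/4$ on which
\[
\varphi(x^{\rm out})-\min\varphi\ge\frac{LD^2}{4(1+\sqrt C)N}.
\]
\item Let $f=\frac\mu2\norm{\cdot-\bar x}^2$ with $0<\mu\le L$, and let $f_3=0$. Then $\norm{x^{\rm out}-\bar x}\le D/2$ requires $N\ge\frac{L}{2(1+\sqrt C)\mu}$.
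\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $f_1=f_2=0$ and $f_3=c\norm{\cdot-\bar x}$ with $c=LD/(2(1+\sqrt C)N)$. Theorem~\ref{t:limit} gives $\norm{x^{\rm out}-x^0}\le D/2$, so $\varphi(x^{\rm out})\ge cD/2$. For (ii), apply the theorem with $\norm u=\mu D$.
\end{proof}

In particular, a deterministic method with $\gamma_k<1/L$ and convex rate $O(LD^2/N^2)$ multiplies the optimality gap by $\Omega(N^2)$ on some coercive instance.

\begin{remark}[Sharpness]
Apply the Douglas--Rachford method to $f+f_3$ with $\gamma<1/L$, relaxation $\lambda\in(0,2)$ and initial point $x^0+\gamma\nabla f(x^0)$. The descent and sandwich properties of its envelope \cite{TP} make it $(L,1)$-stable. For $f=0$ and $f_3=c\norm{\cdot-\bar x}$ with $\bar x$ far away, its $N$th answer lies at distance $(1+\lambda(N-1))\gamma c$ from $x^0$. So for $C=1$ the constant $2$ in Theorem~\ref{t:limit} cannot be lowered.
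\end{remark}

A method that exceeds the limit indefinitely can diverge on a single fixed instance.

\begin{proposition}\label{p:diverge}
Let $d=1$, $f_1=f_2=0$ and $x^0=0$. Suppose that a deterministic method makes infinitely many calls with $\gamma_k<1/\rho$, and that its answers for $f_3(x)=-x$ satisfy $\liminf_k|x^k|/k>2/\rho$. Then there is a real-valued, coercive, $\rho$-weakly convex $f_3$ for which $\varphi(x^k)\to+\infty$.
\end{proposition}

\begin{proof}
Choose $\eta>2/\rho$ and $k_0$ such that $|x^k|\ge\eta k$ for $k\ge k_0$. Apply Lemma~\ref{l:stair} to the distinct values of $|x^k|$. If $t\in[t_{j-1},t_j]$, then $j\le1+k_0+t/\eta$. Part (ii) of the lemma therefore gives $\liminf_{t\to\infty}\sigma(t)/t\ge\rho\eta/2>1$. Thus $x\mapsto-x+\sigma(|x|)$ is coercive. By part (iii), it produces the same answers $x^k$, and $|x^k|\to\infty$.
\end{proof}

For example, FISTA \cite{BT} applied to $f_3(x)=-x$ gives $x^{k+1}-x^k=\beta_k(x^k-x^{k-1})+\gamma$ with $0\le\beta_k\to1$. These increments tend to infinity. Hence FISTA can diverge on a coercive problem, however small its stepsize and the modulus $\rho$ are.

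\section{An envelope for the randomized method}\label{s:envelope}

In this section and the next, Assumption~\ref{a:blanket} and \eqref{parameters} hold, and the iterates come from either variant of \eqref{method}. In both variants $p_i^k=\nabla f_i(x_i^k)$, where we set $x_i^{-1}=x^0$. Define the linearization errors
\[
B_i^k(x)=f_i(x)-f_i(x_i^k)-\inner{p_i^k}{x-x_i^k},\qquad B^k=B_1^k+B_2^k .
\]
These functions are nonnegative and convex. The \emph{envelope} at iteration $k$ is
\begin{equation}\label{envelope}
\varphi_\gamma^k(y)=\min_{w\in\R^d}\Bigl\{f_3(w)+\sum_{i=1}^2\bigl[f_i(x_i^k)+\inner{p_i^k}{w-x_i^k}\bigr]+\frac1{2\gamma}\norm{w-y}^2\Bigr\}.
\end{equation}
As in the relaxed Ryu envelope of \cite{AA}, each smooth term is linearized at its own point. Here, however, the proximal center $y$ is a free variable. The set of minimizers in \eqref{envelope} is $\prox_{\gamma f_3}(y-\gamma p_1^k-\gamma p_2^k)$.

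We use the notation
\begin{equation}\label{notation}
g^k=y^k-x^{k+1},\qquad G_k=\frac{\E_k\norm{g^k}^2}{2\gamma},\qquad a_k=B^{k-1}(x^k),\qquad b_k=B^k(x^k).
\end{equation}
Note that $a_0=0$. The objective in \eqref{envelope} equals $\varphi(w)-B^k(w)+\frac1{2\gamma}\norm{w-y}^2$. Hence
\begin{equation}\label{sandwich}
\varphi_\gamma^k(x^k)\le\varphi(x^k)-b_k,\qquad\varphi_\gamma^k(y^k)=\varphi(x^{k+1})-a_{k+1}+\frac{\norm{g^k}^2}{2\gamma}.
\end{equation}

Classical proofs of acceleration use the convexity of $f_3$ between consecutive iterates. The following identity replaces that step and needs no convexity of $f_3$.

\begin{proposition}[Integration along the segment]\label{p:segment}
If $K:[0,1]\to\R$ is continuously differentiable and $K(1)=0$, then
\[
\E_k\bigl[-K'(s_k)\,\varphi_\gamma^k(y^k)\bigr]-K(0)\,\varphi_\gamma^k(x^k)=\frac1\gamma\E_k\bigl[K(s_k)\inner{g^k}{m^k}\bigr].
\]
\end{proposition}

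\begin{proof}
Let $\psi(s)=\varphi_\gamma^k(x^k+sm^k)$, which does not depend on $s_k$. The function $\psi(s)-s^2\norm{m^k}^2/(2\gamma)$ is a finite-valued infimum of affine functions of $s\in\R$, so it is concave. Thus $\psi$ is Lipschitz on $[0,1]$ and differentiable outside a countable set.

Let $\psi$ be differentiable at $s$, and let $w$ be any minimizer in \eqref{envelope} for $y=x^k+sm^k$. Freezing $w$ gives a smooth upper bound on $\psi$ that is tight at $s$. Hence $\psi'(s)=\inner{y-w}{m^k}/\gamma$. It follows that $\psi'(s_k)=\inner{g^k}{m^k}/\gamma$ almost surely, whichever selection is used. The claim is now the integration by parts formula
\[
-\int_0^1K'\psi-K(0)\psi(0)=\int_0^1K\psi' .\qedhere
\]
\end{proof}

We shall use $K(s)=1-s$ and the kernel in the next lemma.

\begin{lemma}[Weights]\label{l:weights}
For $\theta\in(0,1)$ and $s\in[0,1]$, let
\[
\omega(s)=\frac12\Bigl(1-\frac{(1-\theta)^2}{(1-s\theta)^2}\Bigr),\qquad K_\theta(s)=\frac{(1-s\theta)\,\omega(s)}\theta .
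\]
Then $K_\theta(1)=0$, $K_\theta(0)=1-\frac\theta2$, $-K_\theta'=1-\omega$ and $\int_0^1\omega=\frac\theta2$. Moreover,
\[
(1-\tfrac\theta2)\,\theta\,(1-s)\le\omega(s)\le\theta,\qquad0\le1-s-K_\theta(s)\le\tfrac\theta2 .
\]
\end{lemma}

\begin{proof}
The first three identities follow from $2\theta K_\theta(s)=(1-s\theta)-(1-\theta)^2/(1-s\theta)$. They imply $1-s-K_\theta(s)=\int_s^1\omega$, and in particular $\int_0^1\omega=\theta/2$. With $t=(1-\theta)/(1-s\theta)\in[1-\theta,1]$, we have $\omega=(1-t)\frac{1+t}2$ and $\theta(1-s)\le1-t\le\theta$. The inequalities follow.
\end{proof}

Since the smooth terms are linearized at or near the far end of the segment, moving along the segment reduces their linearization error on average.

\begin{lemma}[Linearization error]\label{l:error}
For all $k\ge0$,
\[
\tfrac54\,\E_ka_{k+1}\le\bigl(1-\tfrac{\theta_k}2\bigr)\bigl(b_k+\tfrac18a_k\bigr)+\tfrac38G_k .
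\]
\end{lemma}

\begin{proof}
Let $q=x^k+m^k$. In the forward variant, $B^k(q)=0$. In the proximal variant, $q-x_i^k=\gamma(p_i^k-p_i^{k-1})$. Since $p_i^k-p_i^{k-1}=\nabla B_i^{k-1}(x^k)-\nabla B_i^k(x^k)$, Lemma~\ref{l:smooth} gives
\[
\norm{p_i^k-p_i^{k-1}}^2\le4L_i\bigl(B_i^{k-1}(x^k)+B_i^k(x^k)\bigr).
\]
So in both variants
\[
B^k(q)\le\sum_{i=1}^2\frac{L_i}2\norm{q-x_i^k}^2\le2\gamma^2L^2(a_k+b_k)\le\frac{a_k+b_k}{50}.
\]
By convexity, $B^k(y^k)\le(1-s_k)b_k+s_kB^k(q)$. By Lemma~\ref{l:smooth}, $a_{k+1}\le\frac32B^k(y^k)+\frac32L\norm{g^k}^2$. Taking expectations, we obtain
\begin{equation}\label{error-raw}
\tfrac54\,\E_ka_{k+1}\le\tfrac{15}{16}\bigl(b_k+B^k(q)\bigr)+\tfrac{15}8L\,\E_k\norm{g^k}^2 .
\end{equation}
The first term on the right is at most $0.96\,b_k+0.02\,a_k$, and the second is at most $\frac38G_k$. The claim follows because $1-\theta_k/2\ge47/48$.
\end{proof}

\section{Convergence of the randomized method via envelopes}\label{s:convergence}

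Within a proof about one iteration, we abbreviate $\theta_k,s_k,\omega_k,m^k,g^k$ to $\theta,s,\omega,m,g$.

\subsection{Sufficient decrease in expectation}

Our merit function is
\[
W_k=\varphi(x^k)+\tfrac18a_k+\tfrac2\gamma\norm{m^k}^2 .
\]
It satisfies $W_k\ge\varphi(x^k)$ and $W_0=\varphi(x^0)$.

\begin{theorem}[Sufficient decrease]\label{t:descent}
Under Assumption~\ref{a:blanket} and \eqref{parameters}, for all $k\ge0$,
\[
\E_kW_{k+1}+\tfrac18\bigl(\E_ka_{k+1}+G_k\bigr)\le W_k .
\]
\end{theorem}

\begin{proof}
Let $I=\gamma^{-1}\E_k[(1-s)\inner gm]$. Proposition~\ref{p:segment} with $K(s)=1-s$, together with \eqref{sandwich}, gives
\[
\E_k\varphi(x^{k+1})-\E_ka_{k+1}+G_k\le\varphi(x^k)-b_k+I .
\]
Adding Lemma~\ref{l:error}, we obtain
\begin{equation}\label{potential}
\E_k\varphi(x^{k+1})+\tfrac14\E_ka_{k+1}+\tfrac58G_k\le\varphi(x^k)+\tfrac18a_k+I .
\end{equation}

We next show that the momentum term of $W_k$ pays for $I$. From \eqref{method},
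\begin{equation}\label{momentum}
\theta(\hat z^k-x^{k+1})=(1-s\theta)m-\Bigl(\frac\omega{4\theta}-\theta\Bigr)g,\qquad m^{k+1}=(1-\delta)\,\theta_{k+1}(\hat z^k-x^{k+1}).
\end{equation}
By Lemma~\ref{l:weights}, $|\frac\omega{4\theta}-\theta|\le\frac14$. Let $T_k=\frac2\gamma\norm{m^k}^2$. Expanding the square in \eqref{momentum} and using $\theta_{k+1}\le\theta$, we get
\[
T_{k+1}+\frac{1-s}\gamma\inner gm\le(1-s\theta)^2T_k+\frac{\epsilon(s)}\gamma\inner gm+\frac{\norm g^2}{8\gamma},
\]
where $\epsilon(s)=1-s-K_\theta(s)+4\theta(1-s\theta)\in[0,\frac92\theta]$.

Put $\tau=\theta-\theta^2/3$, so that $\E_k(1-s\theta)^2=1-\tau$. By Young's inequality,
\[
\frac{\epsilon(s)}\gamma\inner gm\le\tau T_k+\frac{\epsilon(s)^2}{\tau}\cdot\frac{\norm g^2}{8\gamma}.
\]
Since $\theta\le\frac1{24}$, we have $\epsilon(s)^2/\tau\le\frac{81\theta}{4(1-\theta/3)}\le1$. Taking expectations gives
\[
\E_kT_{k+1}+I\le T_k+\tfrac12G_k .
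\]
Adding this to \eqref{potential} proves the theorem.
\end{proof}

The theorem needs no positive lower bound on $\theta_k$. The damping of the momentum may therefore vanish, which is what acceleration requires.

\subsection{Convergence for an arbitrary closed term}

\begin{theorem}[Subsequential convergence and complexity]\label{t:subseq}
Under Assumption~\ref{a:blanket} and \eqref{parameters}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\E\varphi(x^k)\le\varphi(x^0)$ for all $k$, and $\mathbb P\bigl(\sup_k\varphi(x^k)-\inf\varphi\ge t\bigr)\le\Delta/t$ for all $t>0$. If $\varphi$ is coercive, then $(x^k)$ is almost surely bounded.
\item $\sum_{k\ge1}\E\dist^2(0,\partial\varphi(x^k))\le18\Delta/\gamma$.
\item Almost surely, every cluster point $x^*$ of $(x^k)$ satisfies $x^*\in\prox_{\gamma f_3}(x^*-\gamma\nabla f(x^*))$, and is therefore critical.
\end{enumerate}
\end{theorem}

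\begin{proof}
By Theorem~\ref{t:descent}, $W_k-\inf\varphi$ is a nonnegative supermartingale with initial value $\Delta$. Together with Ville's inequality, this gives (i). Summing the decrease gives
\begin{equation}\label{summable}
\sum_{k\ge0}\E\Bigl[a_{k+1}+\frac{\norm{g^k}^2}{2\gamma}\Bigr]\le8\Delta .
\end{equation}

Let $v^k=y^k-\gamma p_1^k-\gamma p_2^k$. By \eqref{fermat}, the vector $\xi^k=g^k/\gamma+\nabla B^k(x^{k+1})$ belongs to $\partial\varphi(x^{k+1})$. Lemma~\ref{l:smooth} and the Cauchy--Schwarz inequality give
\[
\norm{\xi^k}^2\le\Bigl(\frac{\norm{g^k}}\gamma+\sqrt{2La_{k+1}}\Bigr)^2\le\Bigl(\frac2\gamma+2L\Bigr)\Bigl(\frac{\norm{g^k}^2}{2\gamma}+a_{k+1}\Bigr).
\]
Since $2/\gamma+2L\le2.2/\gamma$, part (ii) follows from \eqref{summable}.

The same estimate shows that $\xi^k\to0$ almost surely. On this event, suppose $x^{k_j+1}\to x^*$. Since $v^k=x^{k+1}-\gamma\nabla f(x^{k+1})+\gamma\xi^k$, we have $v^{k_j}\to v^*\coloneqq x^*-\gamma\nabla f(x^*)$. For every $w$,
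\[
f_3(x^{k_j+1})+\tfrac1{2\gamma}\norm{x^{k_j+1}-v^{k_j}}^2\le f_3(w)+\tfrac1{2\gamma}\norm{w-v^{k_j}}^2 .
\]
Since $f_3$ is lsc, taking lower limits gives $x^*\in\prox_{\gamma f_3}(v^*)$. Then \eqref{fermat} yields $0\in\partial\varphi(x^*)$.
\end{proof}

\subsection{Accelerated rates}

For acceleration we need convexity of $f_3$ only in the direction of one point.

\begin{assumption}[One-point convexity]\label{a:onepoint}
There are $\bar x\in\dom f_3$, $\mu\ge0$ and $\rho\in\R$, with $\nu\coloneqq\mu/2-\rho\ge0$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $f_3(\bar x)\ge f_3(x)+\gamma^{-1}\inner{v-x}{\bar x-x}-\frac\rho2\norm{\bar x-x}^2$ whenever $x\in\prox_{\gamma f_3}(v)$;
\item $f(\frac{x+\bar x}2)\le\frac12f(x)+\frac12f(\bar x)-\frac\mu8\norm{x-\bar x}^2$ for all $x\in\dom f_3$.
\end{enumerate}
\end{assumption}

Condition (b) always holds with $\mu=0$, and it holds with $\mu>0$ if $f$ is $\mu$-strongly convex. Condition (a) holds with $\rho=0$ if $f_3$ is convex. More generally, it holds with $\rho=0$ if $f_3$ is \emph{star-convex} at $\bar x$, meaning that $f_3(x+t(\bar x-x))\le(1-t)f_3(x)+tf_3(\bar x)$ for all $x$ and all $t\in(0,1)$. To see this, compare $x$ with $x+t(\bar x-x)$ in the proximal problem, divide by $t$, and let $t\downarrow0$.

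\begin{proposition}\label{p:onestep}
Let Assumption~\ref{a:onepoint} hold, and put $e_k=\varphi(x^k)-\varphi(\bar x)$.
\begin{enumerate}[label=(\roman*)]
\item For all $k\ge0$,
\begin{multline*}
\E_k\Bigl[e_{k+1}-(1+\theta_k)a_{k+1}+\frac{2\theta_k^2}\gamma\norm{\hat z^k-\bar x}^2+\frac{\nu\omega_k}2\norm{x^{k+1}-\bar x}^2\Bigr]+\frac34G_k\\
\le\Bigl(1-\frac{\theta_k}2\Bigr)(e_k-b_k)+\frac{2\theta_k^2}\gamma\norm{z^k-\bar x}^2 .
\end{multline*}
\item Suppose that $\theta_k\equiv\theta\le\sqrt{\gamma\nu}/4$ and $\delta=\theta/2$. Put $U_k=e_k+\frac{2\theta^2}{\gamma(1-\delta)}\norm{z^k-\bar x}^2$. Then
\[
\E_k\Bigl[U_{k+1}-(1+\theta)a_{k+1}+\frac\theta\gamma\norm{m^{k+1}}^2\Bigr]+\frac23G_k\le(1-\delta)(U_k-b_k).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have $K_\theta(s)\,m=\omega\,(z^k-y^k)$. So Proposition~\ref{p:segment} and Lemma~\ref{l:weights} give
\begin{equation}\label{weighted}
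\E_k\bigl[(1-\omega)\varphi_\gamma^k(y^k)\bigr]-(1-\tfrac\theta2)\varphi_\gamma^k(x^k)=\tfrac1\gamma\E_k\bigl[\omega\inner g{z^k-y^k}\bigr].
\end{equation}
Write $X=x^{k+1}-\bar x$. Apply Assumption~\ref{a:onepoint}(a) to $x=x^{k+1}$ and $v=y^k-\gamma p_1^k-\gamma p_2^k$. Adding the affine function $f-B^k$, whose gradient is $p_1^k+p_2^k$, we obtain
\[
\varphi(\bar x)-B^k(\bar x)\ge\varphi_\gamma^k(y^k)+\frac{\norm g^2}{2\gamma}+\frac1\gamma\inner g{\bar x-y^k}-\frac\rho2\norm X^2 .
\]
Assumption~\ref{a:onepoint}(b) also holds for $B^k$, which differs from $f$ by an affine function. Since $B^k\ge0$ at the midpoint, this gives $B^k(\bar x)\ge\frac\mu4\norm X^2-a_{k+1}$. Therefore
\[
\varphi_\gamma^k(y^k)-\varphi(\bar x)+\frac\nu2\norm X^2\le\frac1\gamma\inner g{y^k-\bar x}+a_{k+1}.
\]
Multiply by $\omega\in[0,\theta]$, take expectations, and add \eqref{weighted}. Using $\E_k\omega=\theta/2$ and then \eqref{sandwich}, we get
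\[
\E_k\Bigl[e_{k+1}-(1+\theta)a_{k+1}+\frac{\nu\omega}2\norm X^2\Bigr]+G_k\le\Bigl(1-\frac\theta2\Bigr)(e_k-b_k)+\frac1\gamma\E_k\bigl[\omega\inner g{z^k-\bar x}\bigr].
\]
Finally, $\hat z^k=z^k-\omega g/(4\theta^2)$ implies
\[
\frac\omega\gamma\inner g{z^k-\bar x}=\frac{2\theta^2}\gamma\bigl(\norm{z^k-\bar x}^2-\norm{\hat z^k-\bar x}^2\bigr)+\frac{\omega^2}{\theta^2}\cdot\frac{\norm g^2}{8\gamma}.
\]
The last term has expectation at most $G_k/4$, which proves (i).

(ii) The update of $z^{k+1}$ gives the identity
\[
\frac{\norm{z^{k+1}-\bar x}^2}{1-\delta}=\norm{\hat z^k-\bar x}^2+\frac\delta{1-\delta}\norm X^2-\delta\norm{\hat z^k-x^{k+1}}^2 .
\]
Multiply it by $2\theta^2/\gamma$, and use $\norm{m^{k+1}}\le\theta\norm{\hat z^k-x^{k+1}}$. This yields
\begin{equation}\label{pull}
U_{k+1}+\frac\theta\gamma\norm{m^{k+1}}^2\le e_{k+1}+\frac{2\theta^2}\gamma\norm{\hat z^k-\bar x}^2+\frac{\theta^3}{\gamma(1-\delta)}\norm X^2 .
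\end{equation}
Apply Lemma~\ref{l:affine} with $Y=y^k-\bar x$, and use $\omega\ge(1-\delta)\theta(1-s)$. Then
\[
\frac{\theta^3}{\gamma(1-\delta)}\E_k\norm X^2\le\frac{6\theta^2}{\gamma(1-\delta)^2}\E_k\bigl[\omega\norm X^2\bigr]+\frac{126\,\theta^3}{1-\delta}G_k\le\frac\nu2\E_k\bigl[\omega\norm X^2\bigr]+\frac1{12}G_k .
\]
The last step uses $\theta^2\le\gamma\nu/16$ and $\theta\le1/24$. Combining this with \eqref{pull} and (i) proves (ii).
\end{proof}

\begin{theorem}[Acceleration]\label{t:rates}
Let Assumptions~\ref{a:blanket} and~\ref{a:onepoint} hold, let $\gamma\le1/(10L)$, and put $D=\norm{x^0-\bar x}$.
\begin{enumerate}[label=(\roman*)]
\item If $\bar x$ minimizes $\varphi$, $\theta_k=4/(k+96)$ and $\delta=0$, then
\[
\E\varphi(x^k)-\min\varphi\le\frac{94\cdot96\,\Delta+32D^2/\gamma}{(k+94)(k+96)} .
\]
\item If $\nu>0$, $\theta_k\equiv\theta\le\min\{\frac1{24},\frac14\sqrt{\gamma\nu}\}$ and $\delta=\theta/2$, then
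\[
\E\varphi(x^k)-\varphi(\bar x)\le\Bigl(1-\frac\theta2\Bigr)^k\Bigl(\varphi(x^0)-\varphi(\bar x)+\frac\nu7D^2\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F_k=e_k+a_k/8\ge0$ and $c_k=1/\theta_k=24+k/4$. Add Lemma~\ref{l:error} to Proposition~\ref{p:onestep}(i), and use $\frac54-(1+\theta_k)\ge\frac18$. After multiplying by $c_k^2$, we obtain
\[
\E_k\Bigl[c_k^2F_{k+1}+\frac2\gamma\norm{z^{k+1}-\bar x}^2\Bigr]\le c_k\Bigl(c_k-\frac12\Bigr)F_k+\frac2\gamma\norm{z^k-\bar x}^2\eqqcolon V_k .
\]
Since $c_{k+1}(c_{k+1}-\frac12)=c_k^2-\frac1{16}$, it follows that $\E_kV_{k+1}\le V_k$. The bound follows from $\E V_k\le V_0$ and $c_k(c_k-\frac12)=(k+94)(k+96)/16$.

(ii) Adding Lemma~\ref{l:error} to Proposition~\ref{p:onestep}(ii) gives
\[
\E_k\bigl[U_{k+1}+\tfrac18a_{k+1}\bigr]\le(1-\delta)\bigl(U_k+\tfrac18a_k\bigr).
\]
Iterate this inequality, and note that $e_k\le U_k+a_k/8$ and $U_0\le e_0+\nu D^2/7$.
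\end{proof}

\begin{remark}[Comparison with the speed limit]
Both parameter choices in Theorem~\ref{t:rates} satisfy \eqref{parameters}. So Theorem~\ref{t:subseq} remains in force when Assumption~\ref{a:onepoint} fails, and the method is $(L,1)$-stable in expectation. Take $\gamma=1/(10L)$. On the instances of Corollary~\ref{c:limit}(i), the expected error is $O(LD^2/N^2)$, whereas stable deterministic methods have error $\Omega(LD^2/N)$. On those of Corollary~\ref{c:limit}(ii), $O(\sqrt{L/\mu})$ calls halve the expected distance, whereas they need $\Omega(L/\mu)$ calls.
\end{remark}

\section{Application to rank and sparsity constraints}\label{s:rank}

Let $f_3$ be the indicator function of $\{x\in\R^{d_1\times d_2}:\rank x\le r\}$, with the Frobenius inner product. Its proximal mapping is the truncated singular value decomposition.

Iterative hard thresholding comes within $\varepsilon$ of the objective value of any matrix of rank $\bar r$ in $O(\kappa\log(1/\varepsilon))$ iterations, provided that $r\gtrsim\kappa^2\bar r$ \cite{JTK,LB}. The rank requirement is improved in \cite{AxS}, but not the iteration count. The analyses of momentum variants that we know of either assume a small condition number \cite{KK} or are local \cite{VR}.

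The difficulty is that the projection satisfies an approximate convexity inequality toward a point of much lower rank \cite{LB}, but not toward the previous iterate. Assumption~\ref{a:onepoint} asks only for the former. We can also replace global smoothness by restricted smoothness, because the momentum is close to a combination of a few recent iterates.

\begin{theorem}[Accelerated hard thresholding]\label{t:rank}
Let $0<\mu\le L$, $\kappa=L/\mu$, $\bar r\ge1$ and $r\ge(1+6400\kappa^2)\bar r$. Set
\[
\gamma=\frac1{10L},\qquad\theta_k\equiv\theta=\frac1{26\sqrt\kappa},\qquad\delta=\frac\theta2,\qquad J=\Bigl\lceil15\ln\frac{260}\theta\Bigr\rceil .
\]
Let $\rank\bar x\le\bar r$, and let $f$ be convex and differentiable with
\begin{align}
f(x+e)&\le f(x)+\inner{\nabla f(x)}e+\tfrac L2\norm e^2&&\text{for all $x$, if }\rank e\le(J+2)r,\label{rss}\\
f\bigl(\tfrac{x+\bar x}2\bigr)&\le\tfrac12f(x)+\tfrac12f(\bar x)-\tfrac\mu8\norm{x-\bar x}^2&&\text{if }\rank x\le r.\label{rsc}
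\end{align}
Run the forward variant of \eqref{method} with $f_1=f$ and $f_2=0$, from any $x^0$ of rank at most $r$. Then
\[
\E f(x^k)-f(\bar x)\le\Bigl(1-\frac1{52\sqrt\kappa}\Bigr)^k\Bigl(f(x^0)-f(\bar x)+\frac\mu{28}\norm{x^0-\bar x}^2\Bigr).
\]
The same holds for vectors, with the rank replaced by the number of nonzero entries.
\end{theorem}

For $f(x)=\frac12\norm{\mathcal Ax-b}^2$, conditions \eqref{rss} and \eqref{rsc} follow from upper and lower restricted eigenvalue bounds on $\mathcal A$ at ranks $(J+2)r$ and $r+\bar r$, respectively.

\begin{proof}
\emph{Step 1: one-point convexity.} This step is a simple version of the relative concavity estimate in \cite{LB}. Let $x$ be a rank-$r$ truncation of $v$, and let $\sigma_r$ be its $r$th singular value. Let $P$ and $Q$ project onto the orthogonal complements of the $r$ retained left and right singular vectors. Then $v-x=P(v-x)Q$ has spectral norm at most $\sigma_r$. The matrix $P(\bar x-x)Q=P\bar xQ$ has rank at most $\bar r$. Hence
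\[
\inner{v-x}{\bar x-x}\le\sigma_r\sqrt{\bar r}\,\norm{\bar x-x}.
\]
By the Eckart--Young theorem, $\norm{\bar x-x}\ge\sigma_r\sqrt{r-\bar r}$. For vectors, both inequalities hold with $\sigma_r$ the $r$th largest magnitude of an entry of $x$: the first by restricting to the discarded coordinates, and the second because $\bar x$ vanishes on at least $r-\bar r$ retained ones. Therefore
\[
\gamma^{-1}\inner{v-x}{\bar x-x}\le\frac{10L}{80\kappa}\norm{\bar x-x}^2=\frac\mu8\norm{\bar x-x}^2 .
\]
So Assumption~\ref{a:onepoint} holds with $\rho=\nu=\mu/4$, and $\theta\le\min\{\frac1{24},\frac14\sqrt{\gamma\nu}\}$.

The projection exists and maps bounded sets to bounded sets, so the conclusions of Remark~\ref{r:defined} hold. The proofs of Propositions~\ref{p:segment} and~\ref{p:onestep} make no other use of smoothness. Thus Proposition~\ref{p:onestep}(ii) applies, and only Lemma~\ref{l:error} needs a substitute.

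\emph{Step 2: a substitute for Lemma~\ref{l:error}.} Let $\norm\cdot_\star$ be the norm whose unit ball is the convex hull of $\{e:\rank e\le(J+2)r,\ \norm e\le1\}$. Then $\norm e\le\norm e_\star$, with equality if $\rank e\le(J+2)r$. The function $e\mapsto f(x+e)-f(x)-\inner{\nabla f(x)}e$ is convex. So \eqref{rss} shows that it is at most $\frac L2\norm e_\star^2$ for every $e$. The derivation of \eqref{error-raw}, with this norm in Lemma~\ref{l:smooth} and with $B^k(q)=0$, gives
\begin{equation}\label{error-star}
\tfrac54\E_ka_{k+1}\le\tfrac{15}{16}b_k+\tfrac{15}8L\,\E_k\norm{g^k}_\star^2 .
\end{equation}

Substituting $g^k=s_km^k-(x^{k+1}-x^k)$ into \eqref{momentum} yields
\begin{equation}\label{memory}
m^{k+1}=\alpha_km^k+\beta_k(x^{k+1}-x^k),\qquad\alpha_k=(1-\delta)\Bigl(1-\frac{s_k\omega_k}{4\theta}\Bigr),\quad|\beta_k|\le\frac{1-\delta}4 .
\end{equation}
Define $t^k=s_k\alpha_{k-1}\cdots\alpha_{k-J}\,m^{k-J}$ for $k\ge J$, and $t^k=0$ for $k<J$. By \eqref{memory} and $m^0=0$, the difference $g^k-t^k$ is a linear combination of at most $J+2$ iterates. Hence
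\[
\norm{g^k}_\star\le\norm{g^k-t^k}+\norm{t^k}_\star\le\norm{g^k}+2\norm{t^k}_\star ,
\]
and so $\norm{g^k}_\star^2\le\frac32\norm{g^k}^2+12\norm{t^k}_\star^2$. The last term of \eqref{error-star} is thus at most $\frac9{16}G_k+\frac9{4\gamma}\E_k\norm{t^k}_\star^2$.

Add \eqref{error-star} to Proposition~\ref{p:onestep}(ii). Since $\frac{15}{16}\le1-\delta$ and $\frac23-\frac9{16}\ge2\theta$, we obtain
\begin{equation}\label{perturbed}
\E U_{k+1}+\frac\theta\gamma\E\bigl[\norm{m^{k+1}}^2+\norm{g^k}^2\bigr]\le(1-\delta)\E U_k+\frac9{4\gamma}\E\norm{t^k}_\star^2 .
\end{equation}

\emph{Step 3: absorbing the tails.} Let $u=s_k\omega_k/(4\theta)\in[0,\frac14]$. Lemma~\ref{l:weights} gives $\E u\ge\frac{47}{48}\cdot\frac1{24}$. Therefore $\E(1-u)^2\le1-\frac74\E u\le\zeta^2$, where $\zeta=\frac{29}{30}$. Thus $\E\alpha_k^2\le(1-\delta)^2\zeta^2$.

Fix $n\ge1$. For a sequence $c=(c_k)$ of real random variables, define the seminorm
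\[
[c]=\Bigl(\sum_{k=0}^{n-1}(1-\delta)^{-k}\,\E c_k^2\Bigr)^{1/2},
\]
and put $S=[\norm m]^2+[\norm g]^2$. The coefficient $\alpha_k$ depends only on $s_k$, so it is independent of $m^k$. Also, $\norm{x^{k+1}-x^k}_\star=\norm{x^{k+1}-x^k}\le\norm{m^k}+\norm{g^k}$. By \eqref{memory}, $m^0=0$ and Minkowski's inequality,
\[
[\norm m_\star]\le\zeta\,[\norm m_\star]+\tfrac14\bigl([\norm m]+[\norm g]\bigr),\qquad\text{so}\qquad[\norm m_\star]^2\le\tfrac{225}2S .
\]
Using independence again, together with $\zeta^{2J}\le e^{-J/15}\le\theta/260$, we get
\[
\frac9{4\gamma}[\norm t_\star]^2\le\frac9{4\gamma}\,\zeta^{2J}\,[\norm m_\star]^2\le\frac{2025}{2080}\cdot\frac\theta\gamma S\le(1-\delta)\frac\theta\gamma S .
\]

Now multiply \eqref{perturbed} by $(1-\delta)^{-k}$ and sum over $0\le k<n$. The terms with $U_k$ telescope. The remaining terms on the left add up to at least $(1-\delta)\theta S/\gamma$, which absorbs the tails. Hence $\E U_n\le(1-\delta)^nU_0$. The theorem follows from $U_n\ge f(x^n)-f(\bar x)$ and $U_0\le f(x^0)-f(\bar x)+\frac\nu7\norm{x^0-\bar x}^2$.
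\end{proof}

\section{Conclusion}\label{s:conclusion}

For problem \eqref{problem}, descent and acceleration are incompatible for deterministic methods that see $f_3$ only through proximal steps of size below $1/L$. They become compatible once the proximal center is sampled from a segment. The reason is Proposition~\ref{p:segment}, which replaces the convexity of $f_3$ between consecutive iterates by an identity in expectation.

The lower bound does not apply to methods that evaluate $f_3$ or take proximal steps of unbounded size. We have not optimized the constants in the upper bounds or tested the method numerically. Two questions remain open. The first is whether the whole sequence converges almost surely under a Kurdyka--\L{}ojasiewicz assumption. The second is whether the rate of Theorem~\ref{t:rank} can be obtained with $r=O(\kappa\bar r)$.

\begin{thebibliography}{99}\small

\bibitem{AA} J.~H. Alcantara and F.~Atenas. A relaxed version of Ryu's three-operator splitting method for structured nonconvex optimization. arXiv:2504.07364, 2025.

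\bibitem{AS} F.~Atenas and M.~Solodov. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.

\bibitem{AxS} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In \emph{ICML}, 2022.

\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1):183--202, 2009.

\bibitem{BZ} F.~Bian and X.~Zhang. A three-operator splitting algorithm for nonconvex sparsity regularization. \emph{SIAM J. Sci. Comput.}, 43(4):A2809--A2839, 2021.

\bibitem{BCL} R.~I. Bo\c{t}, E.~R. Csetnek, and S.~C. L\'aszl\'o. An inertial forward--backward algorithm for the minimization of the sum of two nonconvex functions. \emph{EURO J. Comput. Optim.}, 4:3--25, 2016.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

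\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20(6):2833--2852, 2010.

\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

\bibitem{DY} D.~Davis and W.~Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.}, 25:829--858, 2017.

\bibitem{Even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. In \emph{NeurIPS}, 2021.

\bibitem{GL} S.~Ghadimi and G.~Lan. Accelerated gradient methods for nonconvex nonlinear and stochastic programming. \emph{Math. Program.}, 156:59--99, 2016.

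\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

\bibitem{HADHR} J.~Hermant, J.-F. Aujol, C.~Dossal, L.~Huang, and A.~Rondepierre. Continuized Nesterov acceleration for non-convex optimization. Preprint, 2025.

\bibitem{JTK} P.~Jain, A.~Tewari, and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In \emph{NeurIPS}, 2014.

\bibitem{KK} R.~Khanna and A.~Kyrillidis. IHT dies hard: Provable accelerated iterative hard thresholding. In \emph{AISTATS}, 2018.

\bibitem{LP} G.~Li and T.~K. Pong. Douglas--Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. \emph{Math. Program.}, 159:371--401, 2016.

\bibitem{LL} H.~Li and Z.~Lin. Accelerated proximal gradient methods for nonconvex programming. In \emph{NeurIPS}, 2015.

\bibitem{LM} P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16(6):964--979, 1979.

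\bibitem{LB} H.~Liu and R.~F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. \emph{Inf. Inference}, 9(4):899--933, 2020.

\bibitem{Nes} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2nd edition, 2018.

\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

\bibitem{PB} V.~Patel and A.~S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. \emph{SIAM J. Math. Data Sci.}, 6(3), 2024.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 3rd printing, 2009.

\bibitem{Ryu} E.~K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.}, 182:233--273, 2020.

\bibitem{SCR} A.~Sadiev, L.~Condat, and P.~Richt\'arik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.

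\bibitem{TP} A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. \emph{SIAM J. Optim.}, 30(1):149--181, 2020.

\bibitem{VR} T.~Vu and R.~Raich. Accelerating iterative hard thresholding for low-rank matrix completion via adaptive restart. In \emph{ICASSP}, 2019.

\bibitem{WW} J.-K. Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. In \emph{ICLR}, 2023.

\bibitem{WCP} B.~Wen, X.~Chen, and T.~K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. \emph{SIAM J. Optim.}, 27(1):124--145, 2017.

\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

\bibitem{ZC} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. In \emph{ICML}, 2024.

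\end{thebibliography}

\end{document}
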